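\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{\bf On the number of optimal dividend barriers for a compound Poisson risk process with two-sided jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\large\bf Abstract}\ \ We study de Finetti's dividend problem for a risk process with a positive premium rate, compound Poisson claims, compound Poisson gains having a density and a finite mean, and no Brownian part. Yuen and Yin (2011) proposed that a condition on the claims alone should fix the form of the optimal strategy, whatever the gains. We find exactly how far this extends for gamma claims. For shape $\gamma\le1$ one barrier is optimal. For $1<\gamma\le2$ there are at most two optimal barriers whatever the gains, and two may be needed. For every $\gamma>2$ there is no bound: with a suitable premium rate and suitable, arbitrarily rare gains, the optimal barriers near the origin form a scaled copy of any prescribed compact subset of $[0,1]$ containing $0$ and $1$. If that set is the Cantor set, each of these uncountably many barriers is indispensable. Both the two-barrier bound and the construction are proved for wider classes of claim densities.

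\medskip
\noindent{\bf Keywords}\ \ Optimal dividend problem $\cdot$ Two-sided jumps $\cdot$ Band strategy $\cdot$ Complete monotonicity $\cdot$ Renewal measure $\cdot$ Cantor set

\section{The model and problem setting}

Let $X$ be a L\'evy process started at $x\ge0$ which is the sum of a drift $ct$, $c>0$, and a compound Poisson process with L\'evy density
$$\pi(s)=\begin{cases}\pi_1(s),&s>0,\\ \lambda f(-s),&s<0.\end{cases}$$
Here $\lambda>0$ is the claim rate and $f$ is the claim density, with distribution function $F=1-\bar F$. Upward jumps are called gains. Both $f$ and $\pi_1$ are taken to be zero on $(-\infty,0)$. We assume throughout that the rate of gains and the mean rate of income,
$$\lambda_1=\int_0^\infty\pi_1(s)ds,\qquad p=c+\int_0^\infty s\pi_1(s)ds,$$
are finite. The case $\pi_1=0$ is allowed.

A dividend strategy is a left-continuous non-decreasing process $L$ with $L_0=0$, adapted to the filtration of $X$. The controlled surplus is $U=X-L$ and the ruin time is $\tau=\inf\{t:U_t<0\}$. A strategy is admissible if ruin can be caused only by a claim, never by a payment. For a discount rate $\delta>0$ put
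$$V_*(x)=\sup_L E_x\int_{[0,\tau)}e^{-\delta t}dL_t,\qquad x\ge0,$$
and $V_*=0$ on $(-\infty,0)$. Following Azcue and Muler (2005), we describe the solution through the set
\begin{equation}\label{defA}
\A=\Big\{x\ge0:\ (\lambda_1+\lambda+\delta)V_*(x)=c+\int_{-\infty}^{\infty}V_*(x+s)\pi(s)ds\Big\}.
\end{equation}
We call its points the \emph{optimal barriers}. They are the levels at which it is optimal to hold the surplus, by paying out the premium, until the next jump. If $\A=\{b\}$, the barrier strategy at $b$ is optimal.

The problem is due to de Finetti (1957). In the absence of gains, Gerber (1969) proved that a band strategy is optimal, and Azcue and Muler (2005) gave an example with gamma claims of shape $2$ and two barriers. Albrecher and Garcia Flores (2023) found numerically a mixture of Erlang claim laws with four bands, the largest number we know of in the literature. Miao (2026) showed, in renewal models, that barrier optimality fails at some parameters for every non-exponential claim law with a continuous non-decreasing hazard rate. For spectrally negative L\'evy processes, the work of Avram et al.\ (2007) led to sufficient conditions for one barrier: a completely monotone L\'evy density (Loeffen (2008)), a log-convex density (Kyprianou et al.\ (2010)) and a log-convex tail (Loeffen and Renaud (2010)).

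Yuen and Yin (2011) took up two-sided jumps. They asserted that a barrier is optimal when both halves of $\pi$ are completely monotone, and listed gamma densities of shape at most $1$ among their examples. They also conjectured that log-convexity of the claim density suffices, with arbitrary gains; see also Yin et al.\ (2015). Noba (2021) noted that the proofs in these two papers appear to be flawed. Indeed, the formula $h(x)/h'(b)$ of Yuen and Yin for the value of a barrier neglects the overshoot. With exponential gains, no claims and Laplace exponent $\Psi$, it gives $1/\rho$ at $x=b=0$, where $\Psi(\rho)=\delta$, while the true value is $\Psi'(0)/\delta<1/\rho$. We therefore take their question but use none of their results.

Our aim is to see how far the claims alone control the size of $\A$. For gamma claims of shape $\gamma$ and any fixed $\lambda$ and $\delta$, the worst case over $c$ and $\pi_1$ turns out to be
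\begin{center}
\begin{tabular}{c|ccc}
shape & $0<\gamma\le1$ & $1<\gamma\le2$ & $\gamma>2$\\ \hline
largest cardinality of $\A$ & $1$ & $2$ & the continuum
\end{tabular}
\end{center}
The first entry is what Yuen and Yin predicted, and we prove it only for completeness. The other two are our main results. Section 2 contains two lemmas that do not involve the risk process. Section 3 characterizes $V_*$ and $\A$. The main results are stated and proved in Section 4, and Section 5 gives examples and a closing remark.

\section{Two lemmas on deterministic control and renewal measures}

The first lemma will describe the control between jumps. Let $r$ be continuous on $[0,\infty)$ with $r(x)\to-\infty$ as $x\to\infty$. Put
$$M_br(x)=\int_0^\infty e^{-t}r\big((x+ct)\wedge b\big)dt,\qquad Mr=\sup_{b\ge0}M_br,\qquad A(r)=\{Mr=r\}.$$
We call $b$ a \emph{maximizer at $x$} if $M_br(x)=Mr(x)$. Since $M_br(x)=r(b)$ for $b\le x$, we have $Mr(x)\ge\max_{[0,x]}r$. If $r$ is locally absolutely continuous, then
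\begin{equation}\label{Mb}
M_br(x)-r(x)=\int_x^b r'(s)e^{-(s-x)^+/c}ds,\qquad b,x\ge0.
\end{equation}

\begin{lemma}\label{det}
Let $\phi=Mr$.

\noindent(i) Maximizers exist and lie in $A(r)$, which is compact. The function $\phi$ is non-decreasing and Lipschitz, and equals $\max r$ from any maximum point of $r$ onwards. Wherever $\phi'$ exists, $0\le c\phi'\le\phi-r$.

\noindent(ii) If $\phi>r$ on $(\alpha,\alpha')$, there is a \emph{switching point} $a\in[\alpha,\alpha']$ such that $\phi'=0$ on $(\alpha,a)$ and $c\phi'=\phi-r$ on $(a,\alpha')$.

\noindent(iii) If $u_t=x+ct-l_t\ge0$, with $l$ non-decreasing and $l_0=0$, then
$$J_t=e^{-t}\phi(u_t)+\int_0^te^{-s}r(u_s)ds$$
is non-increasing in $t$.
\end{lemma}

\noindent{\bf Proof.}\ If $b_0$ is a maximum point of $r$, then $M_br\le M_{b_0}r$ for $b>b_0$. So maximizers exist, $\phi$ is continuous, $\phi=r(b_0)$ on $[b_0,\infty)$, and $A(r)$ is compact. For all $b$ and $t$,
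\begin{equation}\label{flow}
M_br(x)=\int_0^te^{-s}r\big((x+cs)\wedge b\big)ds+e^{-t}M_br(x+ct).
\end{equation}
The right side is at most $\phi(x+ct)$, so $\phi$ is non-decreasing. Now let $b$ be a maximizer at $x+ct$. If $b<x+ct$, then $r(b)=\max_{[0,x+ct]}r$. In either case (\ref{flow}) gives
\begin{equation}\label{super}
\phi(x)\ge\int_0^te^{-s}r(x+cs)ds+e^{-t}\phi(x+ct).
\end{equation}
This yields the Lipschitz property and the bound on $\phi'$. As $u_{t+\varepsilon}\le u_t+c\varepsilon$, it also yields $e^{-\varepsilon}\phi(u_{t+\varepsilon})\le\phi(u_t)-\varepsilon r(u_t)+o(\varepsilon)$, uniformly for bounded $t$. The function $t\mapsto r(u_t)$ is locally Riemann integrable, so summing over fine partitions proves (iii).

Let $b$ be a maximizer at $x$. If $b\le x$, then $r(b)\le\phi(b)\le\phi(x)=r(b)$, so $b\in A(r)$ and $\phi$ is constant on $[b,x]$. If $b>x$, comparison of (\ref{flow}) with (\ref{super}) shows that $\phi=M_br$ on $[x,b]$. Then $b\in A(r)$ and $c\phi'=\phi-r$ on $(x,b)$. This completes (i). It also shows that, for each $x\in(\alpha,\alpha')$ in (ii), either $\phi$ is constant on $[\alpha,x]$ or $c\phi'=\phi-r>0$ on $(x,\alpha')$. Hence (ii) holds. \hfill$\Box$

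\medskip
The second lemma compares renewal measures with Lebesgue measure. It combines positive definiteness with averaging over cyclic shifts, a device familiar from Spitzer (1956).

\begin{lemma}\label{ren}
Let $\zeta(s)=\int_{[0,\infty)}e^{-ts}m(dt)$, $s\ge0$, where $m$ is a finite signed measure with $m(\{0\})<0$. Suppose that, for some $t_0>0$, $m$ is non-positive on $[0,t_0]$ and non-negative on $(t_0,\infty)$.

\noindent(i) The function $e^{t_0s}\zeta(s)$ is strictly decreasing.

\noindent(ii) Let $G$ be a measure on $(0,\infty)$ of mass less than $1$, and let $\mu=\sum_{n\ge0}G^{*n}$. If $d>0$ and $\int_0^d\zeta(s)ds\ge0$, then $\int_{[0,d]}\zeta\,d\mu>0$.
\end{lemma}

\noindent{\bf Proof.}\ Each contribution $e^{(t_0-t)s}m(dt)$ is non-increasing in $s$, strictly so for $t=0$. This proves (i). In the setting of (ii), it follows that $\zeta(0)>0$ and that $\int_0^s\zeta\ge0$ for all $s\le d$.

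For $0<s\le d$, let $\tilde\zeta_s$ be the continuous even $s$-periodic function equal to $\frac12(\zeta(u)+\zeta(s-u))$ for $u\in[0,s]$. If $\omega$ is a non-zero Fourier frequency for the period $s$, then
$$\int_0^s\tilde\zeta_s(u)\cos(\omega u)du=\int\frac{t^2}{t^2+\omega^2}\Big(\int_0^se^{-tu}du\Big)m(dt)\ge\frac{t_0^2}{t_0^2+\omega^2}\int_0^s\zeta(u)du\ge0,$$
because $t^2/(t^2+\omega^2)$ increases with $t$. The mean of $\tilde\zeta_s$ is also non-negative. Thus $\tilde\zeta_s$ is positive definite.

Let $S_0=0,S_1,\dots$ be a random walk whose steps have law $G$, with the missing mass placed at $+\infty$. Put $N=\max\{n:S_n\le d\}$. Then $EN<\infty$ and $\int_{[0,d]}\zeta\,d\mu=E\sum_{j=0}^N\zeta(S_j)$. Permuting the first $n$ steps preserves both $S_n$ and the event $\{N=n\}$. Reversing these steps, and then averaging over their cyclic shifts, we get for $n\ge1$
\begin{align*}
E\Big[\sum_{j=0}^n\zeta(S_j);N=n\Big]&=E\Big[\sum_{j=0}^n\tilde\zeta_{S_n}(S_j);N=n\Big]\\
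&=E\Big[\tilde\zeta_{S_n}(0)+\frac1n\sum_{i,j=1}^n\tilde\zeta_{S_n}(S_j-S_i);N=n\Big]\ge0.
\end{align*}
The event $\{N=0\}$ contributes $\zeta(0)P(N=0)>0$. \hfill$\Box$

\section{Band strategy}

Multiplying $c,\pi_1,\lambda,\delta$ by one constant changes neither $V_*$ nor $\A$. In this section and in all later proofs we therefore assume that
$$\lambda_1+q=1,\qquad\text{where } q=\lambda+\delta.$$
We write $f*g(x)=\int_0^xf(x-s)g(s)ds$, $Qg(x)=\int_0^\infty g(x+s)\pi_1(s)ds$, and $\|\cdot\|$ for the supremum norm. For bounded continuous $\phi$ on $[0,\infty)$ define
\begin{equation}\label{R}
R\phi(x)=p-\int_0^x(\delta+\lambda\bar F(s))ds+Q\phi(x)+\lambda f*\phi(x).
\end{equation}
If $V(x)=(x+\phi(x))\one_{\{x\ge0\}}$, then $R\phi(x)=c+\int V(x+s)\pi(s)ds-x$. The next result uses the standard method of conditioning on the first jump; compare Miao (2026, Proposition 3.2).

\begin{theorem}\label{ver}
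The map $MR$ has a unique bounded continuous fixed point $\phi$. With $r=R\phi$,
$$V_*(x)=x+\phi(x),\qquad \phi\ge p,\qquad \A=A(r).$$
It is optimal to choose, at time $0$ and after each jump, a maximizer at the current surplus and to use it as a barrier until the next jump. If $u$ is the path followed by any optimal strategy before the first jump, then the function $J$ of Lemma \ref{det}(iii) is constant.
\end{theorem}

\noindent{\bf Proof.}\ The map $MR$ is a contraction with constant $\lambda_1+\lambda=1-\delta$, and it sends non-negative functions to functions bounded below by $p$. This gives $\phi$. Define $V$ as above, and let $T_1<T_2<\cdots$ be the jump times of $X$. Before $T_1$ an admissible $L$ agrees with a deterministic function $l$. With $u_t=x+ct-l_t$, integration by parts and Lemma \ref{det}(iii) give
\begin{align*}
E_x\Big[\int_{[0,T_1)}e^{-\delta t}dL_t+e^{-\delta T_1}V(U_{T_1})\Big]
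&=\int_0^\infty e^{-t}\Big(l_t+\int V(u_t+s)\pi(s)ds\Big)dt\\
&=x+\int_0^\infty e^{-t}r(u_t)dt\le V(x).
\end{align*}
Equality holds if and only if $J$ is constant, and in particular for the barrier at a maximizer. Repeating this after each jump,
$$E_x\Big[\int_{[0,T_n\wedge\tau)}e^{-\delta t}dL_t+e^{-\delta T_n}V(U_{T_n})\one_{\{T_n<\tau\}}\Big]\le V(x),$$
with equality for the stated strategy. (The smallest maximizer is a measurable choice.) The expectation of the second term is non-negative and $O(n(1-\delta)^n)$, because $V$ grows linearly and $p<\infty$. Hence $V=V_*$, and the other statements follow. \hfill$\Box$

\medskip
Put $v=\phi(0)>0$ and $\bar b=\max\A$. Let $w=\phi'$, with $w=0$ where the derivative does not exist. Then $w$ is bounded, vanishes on $[\bar b,\infty)$, and satisfies $0\le cw\le\phi-r$. In particular $w$ is zero and continuous at every point of $\A$. Differentiating (\ref{R}),
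\begin{equation}\label{y}
r'=y+Qw,\qquad y=\lambda(vf+f*w-\bar F)-\delta=\lambda vf+\lambda f*(1+w)-q.
\end{equation}
From now on $f$ is continuous on $(0,\infty)$, and then so is $r'$. By (\ref{Mb}), every $\alpha\in\A$ has the following properties:
\begin{equation}\label{foc}
r'(\alpha)=0\text{ if }\alpha>0,\quad\text{and } r'\text{ is not positive throughout any }(\alpha,\alpha+\varepsilon).
\end{equation}
Moreover, $\phi(x)-r(x)=\int_x^{\bar b}(r'-w)$ and $\int_x^{\bar b}Qw\le\lambda_1\int_x^{\bar b}w$. Therefore
\begin{equation}\label{key}
0\le cw(x)\le\int_x^{\bar b}y-q\int_x^{\bar b}w,\qquad 0\le x\le\bar b.
\end{equation}
The density $\pi_1$ does not appear in this inequality.

\begin{proposition}\label{onebar}
If $f$ is log-convex on $(0,\infty)$, then $\A$ is a single point.
\end{proposition}

\noindent{\bf Proof.}\ Let $\alpha\in\A$. For $x>\alpha$ put
$$y_\alpha(x)=\lambda\Big(vf(x)+\int_0^\alpha f(x-s)w(s)ds-\bar F(x)\Big)-\delta\le r'(x).$$
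By log-convexity, $f(x-s)/\bar F(x)$ is non-increasing in $x$, so $y_\alpha/\bar F$ is strictly decreasing. Thus (\ref{foc}) forces $y_\alpha<0$ on $(\alpha,\infty)$. On the other hand, (\ref{key}) gives $\int_\alpha^{\bar b}y_\alpha\ge\int_\alpha^{\bar b}y-\lambda\int_\alpha^{\bar b}w\ge0$. Hence $\alpha=\bar b$. \hfill$\Box$

\section{Main results and proofs}

Both theorems concern the model of Section 1. In the first, the claims still control the strategy although a barrier need not be optimal.

\begin{theorem}\label{two}
Suppose that $f\in C^1(0,\infty)$ and that $f'+\theta f$ is completely monotone for some $\theta>0$.

\noindent(i) For all $c,\lambda,\delta$ and $\pi_1$, the set $\A$ contains at most one positive point.

\noindent(ii) If also $f(0+)=0$, then for all $\lambda,\delta$ and $\pi_1=0$ there is a $c$ for which $\A$ has exactly two points and no barrier strategy is optimal for every initial surplus.
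\end{theorem}

The hypothesis holds whenever a claim is the sum of an exponential variable and an independent variable with a completely monotone density. The second theorem is the construction.

\begin{theorem}\label{any}
Suppose that $f$, extended by zero, belongs to $C^1(\mathbb R)$ and is positive and convex on some interval $(0,x_0)$. Let $\lambda,\delta,\lambda_1>0$ satisfy $2\lambda_1(\lambda_1+\lambda+\delta)\le\delta^2$. Let $B\subset[0,1]$ be compact with $0,1\in B$. Then there are $c>0$, $\ell>0$ and a bounded, compactly supported $\pi_1$ of mass $\lambda_1$, with $p$ as large as we wish, such that the following hold.

\noindent(i) $\A\cap[0,2\ell]=\ell B$.

\noindent(ii) Each component of $[0,\ell]\setminus\ell B$ is divided, at an interior point, into a lump-sum interval where $V_*'=1$ followed by a waiting interval where $V_*'>1$.

\noindent(iii) If $B$ is nowhere dense and $x\in\ell B$, every strategy that is optimal for the initial surplus $x$ holds the surplus at $x$ until the first jump.
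\end{theorem}

We prepare for Theorem \ref{any} with two lemmas. The idea is to prescribe $r$ near the origin and solve for $\pi_1$. A smooth part of $\pi_1$ makes $r'(0)=0$ and produces a jump of $w$ at a point $a>\ell$. Because of this jump, the values of $\pi_1$ just below $a$ determine $r''$ on $[0,\ell]$ through a Volterra equation of the second kind. Since $w$ and $a$ depend on $\pi_1$, a fixed point argument is needed.

Assume the hypotheses of Theorem \ref{any}. In our normalization $\lambda_1\le\delta^2/2$. We make the following choices in order.

\begin{enumerate}
\item Take $h\in(0,1]$ with $4h<x_0$, and put $\eta=\lambda(F(4h)-F(3h))/3>0$.

\item Take a non-negative, compactly supported $\chi\in C^2[0,\infty)$ with
$$\chi(s)=s^2\ \text{on }[0,4h],\qquad \chi'\ge-\delta\eta h,\qquad\chi''\ge-\delta\eta.$$
To obtain one, let the slope fall slowly to zero after $4h$, and then cut off the resulting constant slowly. Put
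$$\beta=\frac{q\delta h\eta}{2\|\chi\|},\qquad C_0=\frac{\|\chi\|+\|\chi'\|}{\delta h^2\eta}.$$

\item Take any $p\ge8$ so large that
$$\eta p\ge4,\quad\lambda pF(h/2)\ge3,\quad\lambda_1p\ge2,\quad\frac1{h^2\eta p}\int_0^\infty(1+s)\chi(s)ds\le\frac{\lambda_1}4.$$
Put $D=p/\delta^2$ and $H(x)=(p/\delta+x)\max_{[0,x]}f+C_0+1$.

\item Take $h_0\in(0,h/4]$ with $\beta h_0\le1/2$ and $(p/\delta+h)f'(h_0)\le\beta$. This is possible because $f'(0)=0$. Put $\kappa=\beta h_0^3/(24h)$.

\item Take $c\in(0,1]$ with
$$e^{-h/(4c)}\le\tfrac12,\qquad e^{-h/c}\le\delta\eta,\qquad e^{-\kappa/(2cH(h))}p/\delta<\kappa/2.$$
Put $C_1=(p/\delta+D+H(h))/c^2$ and $C_2=2h(C_0+\beta)/\kappa$.

\item Take $\ell\in(0,h_0/2]$ with
$$\ell C_1\le\frac{\kappa}{2h},\qquad \ell C_2\le\frac{\lambda_1}8,\qquad \ell C_1C_2\le\min\Big\{1,\frac\beta2,\frac{2\kappa}h\Big\}.$$

\item Call the components of $[0,\ell]\setminus\ell B$ gaps. Take $\varrho\in C^1[0,\ell]$ with $|\varrho'|\le\beta/2$ and $\varrho=0$ on $\ell B$, such that on each gap $e^{-s/(2c)}\varrho(s)$ is odd about the midpoint and negative on the open left half. A sum of smooth functions, one for each gap, with rapidly decreasing $C^1$ norms will do.
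\end{enumerate}
Note that $|\varrho|\le1/8$. On a gap $(\alpha,\alpha')$ the function $e^{-s/(2c)}\varrho(s)$ has integral zero and changes sign once, from negative to positive. Hence
\begin{equation}\label{gap}
\int_s^{\alpha'}\varrho(u)du>0\quad(\alpha\le s<\alpha'),\qquad\int_\alpha^s\varrho(u)e^{-u/c}du<0\quad(\alpha<s\le\alpha').
\end{equation}

Let $\K$ be the set of locally Lipschitz functions $r$ on $[0,\infty)$ which satisfy the following conditions, those on $r'$ being understood almost everywhere:
\begin{itemize}
\item[(K1)] $r(0)\ge p$,\ \ $r(x)\le p/\delta-\delta x$,\ \ and $\lambda pf-1\le r'\le H$;
\item[(K2)] $r'=\varrho$ on $[0,\ell]$, and $r'(x)\le-\beta(x-\ell)/2$ on $[\ell,h_0]$;
\item[(K3)] $xr'(x)\ge2(r(x)-r(\ell))+4\kappa$ on $[h_0,h]$.
\end{itemize}
This set is convex, and by the Arzel\`a--Ascoli theorem it is compact for locally uniform convergence. Condition (K2) and (\ref{gap}) imply
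\begin{equation}\label{dip}
\max_{[0,\ell]}r=r(\ell)\le r(0)+1,\qquad r(h_0)\le r(\ell)-\beta h_0^2/16\le r(\ell)-6\kappa.
\end{equation}
To see that $\K$ is non-empty, let $r(0)=p$, and let $r'$ equal $\varrho$, $-\beta(x-\ell)/2$, $\lambda pf$ and $\lambda pf-1$ on the four intervals cut out by $\ell,h_0,h$. Then (K1) holds because $\lambda pf\le\beta h_0\le1/2$ on $[0,h_0]$ and $r(x)\le(1+\lambda)p+2-x\le(2-\delta)p-x$. Condition (K3) follows from (\ref{dip}) and the convexity inequality $xf(x)\ge2F(x)$.

\begin{lemma}\label{shape}
Let $r\in\K$, $\phi=Mr$ and $w=\phi'$. Then $p\le\phi\le p/\delta$, $0\le w\le C_1$, $w=0$ on $[D,\infty)$, and $\int_{2h}^{4h}w\ge\eta p$. Moreover, $A(r)\cap[\ell,h)=\{\ell\}$, and there is an $a\in[h_0,h/2]$ such that
$$w=0\ \text{ on }(\ell,a),\qquad w=\frac{\phi-r}c\ge\frac\kappa h\ \text{ and }\ |w'|\le C_1\text{ a.e. on }(a,3h/4].$$
\end{lemma}

\noindent{\bf Proof.}\ By (K1), $r(x)\ge p-x$ and $r$ attains its maximum before $D$. So the first three assertions follow from Lemma \ref{det}(i). For $x\le3h$, (K1) gives $r(4h)-r(x)\ge3\eta p-4h\ge2\eta p$. Thus
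$$\phi(2h)\le\max_{[0,3h]}r+e^{-h/c}p/\delta\le r(4h)-\eta p\le\phi(4h)-\eta p.$$

Next, $r(h/2)\ge r(0)+3-h/2>r(\ell)$. By (\ref{dip}) there is a first point $x_1\in(h_0,h/2)$ with $r(x_1)=r(\ell)-\kappa$, and $r<r(\ell)$ on $(\ell,x_1]$. Condition (K3) says that $x^{-2}(r(x)-r(\ell)+2\kappa)$ is non-decreasing on $[h_0,h]$. Hence $r\ge r(\ell)-\kappa$ on $[x_1,h]$, and (K3) then gives $r'\ge2\kappa/h$ there. By (\ref{Mb}) with $b=h$,
\begin{equation}\label{low}
\phi(x)-r(x)\ge\frac{2\kappa c}h\big(1-e^{-(h-x)/c}\big)>0,\qquad x_1\le x<h.
\end{equation}
On the other hand, $r\le r(\ell)-\kappa/2$ on $[x_1,x_1+\kappa/(2H(h))]\subset[0,h]$. So for $b>x_1$,
$$M_br(x_1)\le r(\ell)-\kappa/2+e^{-\kappa/(2cH(h))}p/\delta<r(\ell).$$
It follows that $\phi=r(\ell)$ on $[\ell,x_1]$. Together with (\ref{low}) this gives $A(r)\cap[\ell,h)=\{\ell\}$. The switching point $a$ of $(\ell,h)$ lies in $[x_1,h/2]$, since $\phi(h/2)>r(\ell)$. The remaining bounds follow from (\ref{low}) and from $cw'=w-r'$ on $(a,h)$. \hfill$\Box$

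\begin{lemma}\label{fix}
There are $r\in\K$ and a bounded, compactly supported $\pi_1\ge0$, with $\int\pi_1=\lambda_1$ and $c+\int s\pi_1(s)ds=p$, such that $r=RMr$, where $R$ is formed with this $\pi_1$.
\end{lemma}

\noindent{\bf Proof.}\ \emph{Step 1: a gain density for each $r\in\K$.} Let $\phi,w,a$ be as in Lemma \ref{shape}, and put $K(x)=\int_x^\infty w(s)\chi(s-x)ds$. As $\chi(0)=\chi'(0)=0$, we may differentiate twice without boundary terms. Split each integral into the part over $[2h,4h]$ and the rest, and use $\int w\le p/\delta$. This gives, on $[0,h]$,
$$K\ge h^2\eta p,\qquad -K'\ge h\eta p,\qquad K''\ge\eta p.$$
Also $K\le\|\chi\|p/\delta$ and $|K'|\le\|\chi'\|p/\delta$ everywhere. Let $\vartheta=q/K(0)$. Then $0\le\vartheta K\le C_0$ everywhere, while $2\beta\le-\vartheta K'\le C_0$ and $\vartheta K''\ge2\beta/h$ on $[0,h]$.

Define $y$ by the formula in (\ref{y}), with $v=\phi(0)$. Then $y\in C^1[0,\infty)$ and $y(0)=-q$. Since $f'$ is non-negative and non-decreasing on $(-\infty,h]$, the function $y$ is convex on $[0,h]$, and $0\le y'\le(p/\delta+h)f'(h_0)\le\beta$ on $[0,h_0]$. So $g=y+\vartheta K$ satisfies
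\begin{equation}\label{g}
g(0)=0,\quad -C_0\le g'\le-\beta\ \text{on }[0,h_0],\quad g(x)-\frac{\beta x^2}h\ \text{is convex on }[0,h].
\end{equation}
Consider the Volterra equation
\begin{equation}\label{vol}
w(a+)\psi(x)+\int_0^x\psi(u)w'(a+x-u)du=\varrho'(x)-g'(x),\qquad0\le x\le\ell.
\end{equation}
Its right side is continuous with values in $[\beta/2,C_0+\beta]$. Since $w(a+)\ge\kappa/h\ge2\ell C_1$, it has a unique bounded solution, which is continuous with $|\psi|\le C_2$. The integral term is at most $\ell C_1C_2\le\beta/2$ in absolute value, so $\psi\ge0$. Set
$$\pi_1(s)=\vartheta\chi(s)+\psi(a-s)\one_{[a-\ell,a]}(s)+\lambda_0\one_{[s_0,s_0+1]}(s),$$
with $\lambda_0$ and $s_0$ determined by $\int\pi_1=\lambda_1$ and $\int s\pi_1(s)ds=p-c$. The integral of the first two terms against $1+s$ is at most $\lambda_1/2$. Hence $\lambda_1/2\le\lambda_0\le\lambda_1$ and
$$s_0\ge\frac{p-2}{\lambda_1}-\frac12\ge\frac32D-\frac12\ge D.$$
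Define $Tr=R\phi$, where $R$ is formed with this $\pi_1$.

\emph{Step 2: $T$ maps $\K$ into itself.} Since $w=0$ beyond $D$,
$$(Tr)'=g+I,\qquad I(x)=\int_0^\ell\psi(u)w(x+a-u)du,\qquad0\le I\le\ell C_1C_2.$$
We have $Tr(0)\ge p$ and $Tr(x)\le p-\delta x+(1-\delta)p/\delta=p/\delta-\delta x$. Also $\lambda pf-1\le y\le(Tr)'\le H$. This is (K1).

For $x\le\ell$, only $u<x$ contributes to $I(x)$, because $w=0$ on $(a-\ell,a)$. Integrating (\ref{vol}) therefore gives
\begin{equation}\label{first}
I(x)=\int_0^x\psi(u)w(a+x-u)du=\varrho(x)-g(x),\qquad0\le x\le\ell.
\end{equation}
So $(Tr)'=\varrho$ on $[0,\ell]$, and in particular $(Tr)'(\ell)=0$. On $[\ell,h_0]$ the function $I$ has Lipschitz constant at most $\ell C_1C_2\le\beta/2$, while $g'\le-\beta$. This proves (K2).

For $h_0\le x\le h$, (\ref{g}) gives $xg(x)-2\int_0^xg\ge\beta x^3/(3h)\ge8\kappa$. Hence
$$x(Tr)'(x)-2\big(Tr(x)-Tr(0)\big)\ge8\kappa-2h\ell C_1C_2\ge4\kappa.$$
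As $Tr(\ell)\ge Tr(0)$ by (\ref{dip}), this proves (K3).

\emph{Step 3: $T$ is continuous.} Let $r_n\to r$ in $\K$, and attach the index $n$ to the objects built from $r_n$. Only barriers $b\le D$ matter, so $\phi_n\to\phi$ uniformly, and hence $w_n\to w$ weak-$*$ in $L^\infty$. Thus $\vartheta_n\to\vartheta$ and $g_n\to g$ pointwise. If $\bar a$ is a limit point of $(a_n)$, Lemma \ref{shape} shows that $\phi$ is constant on $[\ell,\bar a]$ and strictly increasing on $[\bar a,3h/4]$. So $a_n\to a$. The formula $w=(\phi-r)/c$ then gives $w_n(a_n+\cdot)\to w(a+\cdot)$ uniformly on $(0,\ell]$.

Every weak-$*$ limit point of $(\psi_n)$ consequently solves (\ref{first}), and so solves (\ref{vol}) almost everywhere. By uniqueness $\psi_n\to\psi$ weak-$*$, and $\lambda_{0,n}\to\lambda_0$. The last term of $\pi_1$ contributes the constant $\lambda_0\phi(D)$ to (\ref{R}). Therefore $Tr_n\to Tr$ pointwise, and locally uniformly because $\K$ is compact.

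The Schauder--Tychonoff theorem states that a continuous self-map of a non-empty compact convex subset of a locally convex Hausdorff space has a fixed point. Applying it to $T$ proves the lemma. \hfill$\Box$

\medskip
We now prove the two theorems.

\medskip
\noindent{\bf Proof of Theorem \ref{two}.}\ (i) We use the notation of Section 3 and may assume $\bar b>0$.

\emph{Step 1: a decomposition.} Put $k=f'+\theta f$. Since $e^{\theta x}f(x)$ is non-decreasing, $f(0):=f(0+)$ is finite. The function $f(x)=f(0)+\int_0^xk-\theta F(x)$ has a limit at infinity, which must be zero. Thus
$$f(0)+\int_0^\infty k=\theta,\qquad\theta\bar F(x)-f(x)=\int_x^\infty k.$$
By Bernstein's theorem, $k(x)=\int_{(0,\infty)}te^{-tx}\Theta(dt)$ for a finite measure $\Theta$. The function $y$ is locally absolutely continuous, and $y'+\theta y$ is almost everywhere equal to
$$z(x)=\lambda\Big(vk(x)+f(0)w(x)+k*w(x)-\int_x^\infty k\Big)-\delta.$$
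Note that $z$ is continuous at each positive point of $\A$. For $0<\alpha\le x$ write
\begin{equation}\label{dec}
z(x)=\zeta_\alpha(x-\alpha)+\lambda f(0)w(x)+\lambda\int_\alpha^xk(x-s)w(s)ds,
\end{equation}
where
$$\zeta_\alpha(s)=-\delta+\lambda\int_{(0,\infty)}e^{-t(s+\alpha)}\Big(tv+t\int_0^\alpha e^{tu}w(u)du-1\Big)\Theta(dt).$$
The bracket increases with $t$ and vanishes at some $t_0\in(0,1/v]$. Its product with $e^{-t\alpha}$ is bounded. So $\zeta_\alpha$ has the form required in Lemma \ref{ren}.

By (\ref{foc}) and $Qw(\bar b)=0$, we have $y(\bar b)=0$. If $\alpha\in\A\cap(0,\bar b)$, then $y(\alpha)=-Qw(\alpha)\le0$. Hence (\ref{key}) and (\ref{dec}) give, for such $\alpha$,
\begin{equation}\label{mean}
\int_\alpha^{\bar b}z\ge\theta q\int_\alpha^{\bar b}w\ge0,\qquad
\int_0^{\bar b-\alpha}\zeta_\alpha\ge\int_\alpha^{\bar b}z-\lambda\theta\int_\alpha^{\bar b}w\ge0.
\end{equation}

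\emph{Step 2: $\bar b$ is isolated in $\A$.} By (\ref{mean}) it suffices to prove $z(\bar b)<0$. Suppose that $z(\bar b)\ge0$. Take $\alpha=\bar b-\varepsilon>0$, not necessarily in $\A$, and let $\bar w=\sup_{[\alpha,\bar b]}w$. By (\ref{dec}), $\zeta_\alpha(\varepsilon)\ge-\lambda\theta\bar w$. Lemma \ref{ren}(i) then gives
$$z(x)\ge\zeta_\alpha(x-\alpha)>-e^{\varepsilon/v}\lambda\theta\bar w,\qquad\alpha\le x<\bar b.$$
Since $y(x)=-\int_x^{\bar b}e^{\theta(s-x)}z(s)ds$, it follows from (\ref{key}) that
$$0\le cw(x)\le\int_x^{\bar b}y<\varepsilon^2e^{\varepsilon(\theta+1/v)}\lambda\theta\bar w,\qquad\alpha\le x<\bar b.$$
For small $\varepsilon$ this forces $\bar w=0$, and then it reads $0<0$.

\emph{Step 3: there is no other positive barrier.} Otherwise, let $\alpha$ be the largest point of $\A\cap(0,\bar b)$, and let $a$ be the switching point of $(\alpha,\bar b)$. On $(a,\bar b)$ we have $cw'=w-r'$, and both $w$ and $r'$ vanish at $\bar b$. So $w$ is $C^1$ on $(a,\infty)$ with a bounded derivative, and $w=0$ on $(\alpha,a)$. Put $W=(w'+\theta w)\one_{(a,\infty)}$. By (\ref{y}), $r'$ is absolutely continuous on $[\alpha,\bar b]$, and almost everywhere on this interval
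\begin{equation}\label{second}
r''(x)+\theta r'(x)=z(x)+QW(x)+w(a+)\pi_1(a-x).
\end{equation}
The last term is non-negative and vanishes for $x>a$. Therefore, with $z_0=z\one_{(0,\bar b)}$,
$$cW'=W-QW-z_0\quad\text{a.e. on }(a,\infty).$$
Let $e_c(s)=c^{-1}e^{-s/c}$. Then $W(x)=\int_0^\infty e_c(s)(z_0+QW)(x+s)ds$ for $x>a$. As $\lambda_1<1$, iteration gives
$$W(x)=\int_0^\infty z_0(x+s)\nu(s)ds\quad(x>a),\qquad\nu=\sum_{n\ge0}e_c*(\pi_1*e_c)^{*n}.$$
Split $\pi_1=\pi_<+\pi_>$, where $\pi_>=\pi_1\one_{(a-\alpha,\infty)}$. Only $\pi_>$ contributes to $QW(\alpha)$. Thus
$$z(\alpha)+QW(\alpha)=\int_{[0,\bar b-\alpha]}z(\alpha+s)\mu(ds),$$
where $\mu$ is the unit mass at $0$ plus the measure with density $\pi_>*\nu$. Expand $\pi_>*\nu$ and cut each convolution product before every factor $\pi_>$. This shows that $\mu=\sum_{n\ge0}G^{*n}$, where $G$ has density
$$\pi_>*e_c*\sum_{n\ge0}(\pi_<*e_c)^{*n}$$
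and mass $\int\pi_>/(1-\int\pi_<)<1$. By (\ref{dec}), (\ref{mean}) and Lemma \ref{ren}(ii),
$$z(\alpha)+QW(\alpha)\ge\int_{[0,\bar b-\alpha]}\zeta_\alpha\,d\mu>0.$$
Now $z+QW$ is continuous at $\alpha$, and $r'(\alpha)=0$. So (\ref{second}) makes $r'$ positive just to the right of $\alpha$, contrary to (\ref{foc}).

(ii) Here $q=1$ and $p=c$. Let
$$c_0=\min_{x>0}\frac{\int_0^x(\delta+\lambda\bar F)}{\lambda F(x)}>0.$$
The minimum exists because the ratio tends to infinity at both ends. If $R$ is applied to the constant $c_0$, the result has maximum value $c$, attained at $0$. So $MR$ sends the constant $c_0$ to the constant $c$, and the contraction property gives $\|\phi-c_0\|\le|c-c_0|/\delta$. Thus $\max r-r(0)=\max\phi-c\to0$ as $c\downarrow c_0$.

By (\ref{y}) and $f(0+)=0$, there is an $\varepsilon>0$ such that $r'\le-1/2$ on $(0,\varepsilon]$ for all $c$ near $c_0$. Hence $M_br(0)<r(0)$ for $0<b\le\varepsilon$. For $b>\varepsilon$,
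$$M_br(0)-r(0)\le\max r-r(0)-\frac c2\int_0^{\varepsilon/c}te^{-t}dt,$$
which is negative for $c$ slightly above $c_0$. For such $c$, the only maximizer at $0$ is $0$. If $0$ were a maximizer at every $x$, we would have $\phi\equiv c$ and $R\phi\le c$, that is, $c\le c_0$. So $\A$ has a positive point as well, and no level is a maximizer everywhere. Part (i) and Theorem \ref{ver} finish the proof. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{any}.}\ Take $r$ and $\pi_1$ from Lemma \ref{fix}. Then $\phi=Mr$ is a fixed point of $MR$. By Theorem \ref{ver}, $V_*(x)=x+\phi(x)$ and $\A=A(r)$.

(i) Lemma \ref{shape} gives $\A\cap[\ell,2\ell]=\{\ell\}$. Since $\ell\in\A$, (\ref{flow}) shows that $M_br(x)\le M_\ell r(x)$ for $x\le\ell<b$. By (\ref{Mb}),
$$\phi(x)-r(x)=\max_{0\le b\le\ell}\int_x^b\varrho(s)e^{-(s-x)^+/c}ds,\qquad0\le x\le\ell.$$
If $x\in\ell B$, summing (\ref{gap}) over the gaps shows that each of these integrals is non-positive, so $x\in\A$. If $x$ lies in a gap, taking for $b$ a nearest endpoint of the gap gives a positive value, so $x\notin\A$.

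(ii) Let $(\alpha,\alpha')$ be a gap. Its switching point is not $\alpha'$, since $\phi(\alpha')=r(\alpha')>r(\alpha)=\phi(\alpha)$. If it were $\alpha$, solving $c\phi'=\phi-r$ backwards from $\alpha'$ would give $\phi(\alpha)=M_{\alpha'}r(\alpha)$. This is less than $r(\alpha)$ by (\ref{Mb}) and (\ref{gap}), which is impossible.

(iii) Let $u$ be the path of an optimal strategy before the first jump, so that $J$ is constant. While $u$ stays in an open interval on which $\phi$ is constant and $\phi>r$, the function $J$ strictly decreases. By (ii), Lemma \ref{shape} and the nowhere density of $B$, every interval $(x,x+\varepsilon)$ contains such an interval. As $u$ rises with speed at most $c$, it cannot cross one upwards without staying in it during a time interval. Therefore $u\le x$.

By (\ref{gap}) and nowhere density, $r(s)<r(x)$ for all $s<x$. So $\int_0^\infty e^{-t}r(u_t)dt=\phi(x)=r(x)$ forces $u_t=x$ for almost every $t$, and for every $t$ by left-continuity. \hfill$\Box$

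\section{Examples}

We apply the results to two families of claim densities considered by Yuen and Yin (2011).

\medskip
\noindent{\bf Example 5.1.} (Gamma claims) Let $f_\gamma(x)=\theta^\gamma x^{\gamma-1}e^{-\theta x}/\Gamma(\gamma)$.
\begin{itemize}
\item For $\gamma\le1$ the density is log-convex, and Proposition \ref{onebar} applies.
\item For $1<\gamma\le2$, $f_\gamma'+\theta f_\gamma=\theta f_{\gamma-1}$ is completely monotone and $f_\gamma(0+)=0$. Both parts of Theorem \ref{two} apply.
\item For $\gamma>2$ the hypothesis of Theorem \ref{any} on $f$ holds.
\end{itemize}
This proves the table in Section 1. In the last case, take $B$ to be the Cantor set and $p>\lambda\gamma/\theta$. We obtain a model with positive safety loading in which no band strategy with countably many barriers is optimal for every initial surplus.

For Erlang claims it is easy to confirm that the gains are responsible. If $\gamma=n$ is an integer and $\pi_1=0$, then $r'=y$ and $(e^{\theta x}y)^{(n)}=\theta^ne^{\theta x}(\lambda w-\delta)$ almost everywhere. This is negative near each point of $\A$, so by Rolle's theorem $y$ has at most $n$ zeros there. By (\ref{foc}) and compactness, $\A$ is finite. \hfill$\Box$

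\medskip
\noindent{\bf Example 5.2.} (Mixed-exponential jumps with signed weights) Let
$$f(x)=\sum_{j=1}^nB_j\varsigma_je^{-\varsigma_jx},\qquad0<\varsigma_1<\dots<\varsigma_n,\quad B_j\ne0,$$
be a probability density, so that $B_1>0$. Yuen and Yin required non-negative weights, and then there is one barrier. Suppose that the weights change sign exactly once, after the index $i$. Then $f'+\varsigma_if$ is completely monotone, so there are at most two barriers for all gains. Two sign changes already remove every bound: the density $f(x)=3e^{-x}(1-e^{-x})^2$, with weights $3,-3,1$, satisfies the hypothesis of Theorem \ref{any}.

For this $f$ and any $N\ge2$, at least $N$ barriers occur even when $\pi_1$ is itself a finite signed combination of exponentials. To see this, apply Theorem \ref{any} to a set $B$ with $N$ points. Approximate $\pi_1$ in $L^1((1+s)ds)$ by functions $e^{-s}P(e^{-s})$ of the same mass, where $P$ is a polynomial that is non-negative on $[0,1]$. By the contraction property, the corresponding functions $r$ converge uniformly. In the limit model the only maximizer at $x\in\ell B$ is $x$, by Theorems \ref{ver} and \ref{any}(iii). Hence every close enough approximation has a maximizer, and so an optimal barrier, near each of the $N$ points. \hfill$\Box$

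\medskip
Theorem \ref{any} also covers lognormal claims, inverse Gaussian claims, and Weibull claims with shape greater than $2$.

\medskip
\noindent{\bf Remark.}\ In the construction, $c$ and $\ell$ are small and most of the mean income comes from rare large gains. We make no claim for a premium rate fixed in advance. All the results are proved for finitely many jumps per unit time and no Brownian part. The proof of Theorem \ref{two} uses the monotone paths of the income process to produce a renewal measure, and we do not know whether the bound of two barriers survives a Brownian perturbation. \hfill$\Box$

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Albrecher, H., Garcia Flores, B. (2023). Optimal dividend bands revisited: a gradient-based method and evolutionary algorithms. \emph{Scandinavian Actuarial Journal}. arXiv:2207.01329.

Avram, F., Palmowski, Z., Pistorius, M.R. (2007). On the optimal dividend problem for a spectrally negative L\'evy process. \emph{Annals of Applied Probability} 17, 156--180.

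Azcue, P., Muler, N. (2005). Optimal reinsurance and dividend distribution policies in the Cram\'er--Lundberg model. \emph{Mathematical Finance} 15, 261--308.

de Finetti, B. (1957). Su un'impostazione alternativa della teoria collettiva del rischio. \emph{Transactions of the XVth International Congress of Actuaries} 2, 433--443.

Gerber, H.U. (1969). Entscheidungskriterien f\"ur den zusammengesetzten Poisson-Prozess. \emph{Mitteilungen der Vereinigung Schweizerischer Versicherungsmathematiker} 69, 185--227.

Kyprianou, A.E., Rivero, V., Song, R. (2010). Convexity and smoothness of scale functions and de Finetti's control problem. \emph{Journal of Theoretical Probability} 23, 547--564.

Loeffen, R.L. (2008). On optimality of the barrier strategy in de Finetti's dividend problem for spectrally negative L\'evy processes. \emph{Annals of Applied Probability} 18, 1669--1680.

Loeffen, R.L., Renaud, J.-F. (2010). De Finetti's optimal dividends problem with an affine penalty function at ruin. \emph{Insurance: Mathematics and Economics} 46, 98--108.

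Miao, L. (2026). When are dividend barriers optimal? A distributional characterization in renewal risk models. arXiv:2611.00827.

Noba, K. (2021). On the optimality of double barrier strategies for L\'evy processes. \emph{Stochastic Processes and their Applications} 131, 73--102.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. \emph{Transactions of the American Mathematical Society} 82, 323--339.

Yin, C., Yuen, K.C., Shen, Y. (2015). Convexity of ruin probability and optimal dividend strategies for a general L\'evy process. \emph{The Scientific World Journal}. arXiv:1101.0449.

Yuen, K.C., Yin, C. (2011). On optimality of the barrier strategy for a general L\'evy risk process. arXiv:1101.0447.
\par\endgroup

\end{document}
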